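# The closure of the Candecomp/Parafac model for $I\times J\times 2$ arrays and $R\le\min(I,J)$: a proof by elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real $I\times J\times2$ array need not have a best Candecomp/Parafac (CP) approximation with $R$ components. For $R\le\min(I,J)$, Stegeman and De Lathauwer remedied this with the generalized Schur decomposition (GSD): the arrays with a GSD of size $R$ form the closure of the arrays of rank at most $R$. They assumed nonsingular triangular factors, and Stegeman later removed that assumption. We give a short proof of the unrestricted theorem, using only QR-decompositions, compactness, and row and column operations. It follows that a best GSD approximation exists and, if unique, is the limit of every minimizing CP sequence. The same operations split a GSD into a CP part and a smaller GSD part. When the first triangular factor is nonsingular, we also recover the sparse Tucker3 form and show that its blocks, grouped by eigenvalue, are the limits of groups of CP components.

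**Key words.** canonical decomposition, low-rank tensor approximations, generalized Schur decomposition, diverging components

**AMS subject classifications.** 15A18, 15A22, 15A69

## 1. Introduction

The decomposition of an array into rank-1 terms goes back to Hitchcock [8]. It entered data analysis through Carroll and Chang [1] and Harshman [7], and is known as Candecomp/Parafac (CP). We work with real $I\times J\times2$ arrays and fix $R$ with $1\le R\le\min(I,J)$. Let $\mathcal S_R$ be the set of arrays of rank at most $R$, that is, of arrays

$$\underline Y=\sum_{h=1}^R a_h\otimes b_h\otimes c_h. \tag{1.1}$$

In terms of the two $I\times J$ slices, this reads

$$Y_k=AC_kB^T,\qquad k=1,2, \tag{1.2}$$

where $A$ and $B$ have columns $a_h$ and $b_h$, and the diagonal matrix $C_k$ holds the $k$th entries of the $c_h$.

To fit CP to an array $\underline Z$, one minimizes the Frobenius norm $\|\underline Z-\underline Y\|$ over $\mathcal S_R$. We call a sequence in $\mathcal S_R$ *minimizing* if this norm tends to its infimum. The infimum need not be attained (De Silva and Lim [3]). In that case some components of a minimizing sequence grow without bound, although their sum stays bounded (Krijnen, Dijkstra, and Stegeman [13]). For two slices, such *diverging components* were analyzed by Stegeman [15, 16].

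Stegeman and De Lathauwer [18] replaced (1.2) by the generalized Schur decomposition (GSD) of size $R$,

$$Y_k=Q_aR_kQ_b^T,\qquad k=1,2. \tag{1.3}$$

Here $Q_a$ ($I\times R$) and $Q_b$ ($J\times R$) have orthonormal columns, and $R_1,R_2$ are upper triangular. Let $\mathcal P_R$ be the set of arrays (1.3). Their main result is that $\mathcal P_R$ is the closure of $\mathcal S_R$. Thus an optimal GSD solution exists and, if unique, is the limit of the minimizing CP sequences. They then separate this limit into nondiverging CP components and either a sparse Tucker3 part or a smaller GSD part. Their analysis assumes that $R_1$ and $R_2$ are nonsingular. The closure theorem without this assumption is due to Stegeman [17], whose proof is the simplest earlier one that we know.

Both papers classify square arrays by eigenvalues and compare the two sets class by class. This takes the rank criterion of Ja' Ja' [10], the description of interior and boundary points in [15], and the Jordan form. Singular pencils are treated in [17] with the real quasi-triangular form of Moler and Stewart [14], a reordering of its blocks, and a perturbation argument with several cases. Finally, rectangular arrays are reduced to square ones by [16] or [3, Theorem 5.2].

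Our proof needs no classification. We regard an array as a matrix whose entries are vectors in the plane. If this matrix is triangular, two independent diagonal entries span the plane, and so they can be used to eliminate the entry that links them. This shows that $\mathcal S_R$ is dense in $\mathcal P_R$, and compactness shows that $\mathcal P_R$ is closed. No slice is inverted and no eigenvalue appears, so singular and rectangular arrays need no separate treatment. The same elimination gives the CP+GSD form.

The individual tools are known. The passage from CP to GSD by QR-decompositions is due to De Lathauwer, De Moor, and Vandewalle [2]. Compactness gives the existence of an optimal GSD in [18, Proposition 4.2], and taking limits of Schur forms is a standard device; see, e.g., [4]. Diagonals are perturbed in [17, Proposition 2.2]. The elimination step is the scalar case of the generalized Sylvester equation [11], and the two-slice version of the usual block diagonalization of a triangular matrix [9, section 2.4]. Our contribution is to show that these steps alone prove the whole theorem.

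Section 2 contains two lemmas, and section 3 deduces the main theorem. Section 4 derives the two forms of a GSD solution, and section 5 relates their parts to the components of a CP sequence. We end with a discussion in section 6.

## 2. Arrays with triangular slices

The first lemma says that orthonormality in (1.3) is no restriction.

**Lemma 2.1.** *Let $Y_k=AT_kB^T$, $k=1,2$, where $A$ is $I\times R$, $B$ is $J\times R$, and $T_1,T_2$ are upper triangular. Then $\underline Y\in\mathcal P_R$.*

*Proof.* Take a QR-decomposition $A=Q_aU$ and a QL-decomposition $B=Q_bV^T$, with $U,V$ upper triangular of order $R$. Since $R\le\min(I,J)$, these exist whatever the ranks of $A$ and $B$. Then $Y_k=Q_a(UT_kV)Q_b^T$ is a GSD. $\square$

We now view a pair $T_1,T_2$ as one matrix with entries
$$t_{ij}=\big((T_1)_{ij},(T_2)_{ij}\big)\in\mathbb R^2 .$$
A row or column operation on this matrix acts on both slices at once.

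**Lemma 2.2.** *Let $T_1,T_2$ be upper triangular. Then $T_k=UT_k'V$, $k=1,2$, where $U,V$ are nonsingular, $T_k'$ is upper triangular with the same diagonal as $T_k$, and $t'_{ij}=0$ whenever $t_{ii}$ and $t_{jj}$ are linearly independent.*

*Proof.* Let $i<j$, with $t_{ii},t_{jj}$ independent. They span $\mathbb R^2$, so there are $\alpha,\beta$ with

$$t_{ij}+\alpha\, t_{jj}+\beta\, t_{ii}=0. \tag{2.1}$$

Add $\alpha$ times row $j$ to row $i$, and then $\beta$ times column $i$ to column $j$. Entry $(i,j)$ becomes zero. By triangularity, the only other entries that can change are $(i,l)$ with $l>j$ and $(h,j)$ with $h<i$. These lie farther above the diagonal than $(i,j)$. If we treat the independent pairs in order of increasing $j-i$, no step therefore undoes an earlier one. $\square$

## 3. The GSD model as the closure of the CP model

By an optimal GSD solution for $\underline Z$ we mean an array in $\mathcal P_R$ nearest to $\underline Z$.

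**Theorem 3.1.** *Let $R\le\min(I,J)$ and $\underline Z\in\mathbb R^{I\times J\times2}$.*

*(i) $\mathcal P_R$ is the closure of $\mathcal S_R$.*

*(ii) An optimal GSD solution exists, and its distance to $\underline Z$ is the infimum of the CP problem. The optimal GSD solutions are exactly the accumulation points of minimizing CP sequences. If there is only one, every minimizing CP sequence converges to it.*

*Proof.* Lemma 2.1 gives $\mathcal S_R\subset\mathcal P_R$.

*$\mathcal P_R$ is closed.* Let $\underline Y^{(n)}\in\mathcal P_R$ converge to $\underline X$. Along a subsequence, the factors $Q_a^{(n)},Q_b^{(n)}$ converge to matrices $Q_a,Q_b$ with orthonormal columns. Then $R_k^{(n)}=(Q_a^{(n)})^TY_k^{(n)}Q_b^{(n)}$ converges to an upper triangular $R_k$, and $X_k=Q_aR_kQ_b^T$.

*$\mathcal S_R$ is dense in $\mathcal P_R$.* Let $X_k=Q_aR_kQ_b^T$. Finitely many vectors in the plane can be made pairwise independent by an arbitrarily small change. Do this to the diagonal entries of the pair $R_1,R_2$, and call the result $T_1,T_2$. In Lemma 2.2, both $T'_k$ are then diagonal. So the array with slices
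$$Q_aT_kQ_b^T=(Q_aU)\,T_k'\,(Q_bV^T)^T$$
lies in $\mathcal S_R$, and it is as close to $\underline X$ as we wish. This proves (i).

For (ii), the nonempty closed set $\mathcal P_R$ has a point nearest to $\underline Z$, and the distance from $\underline Z$ to $\mathcal S_R$ equals the distance to its closure. By (i), each nearest point is the limit of a sequence in $\mathcal S_R$, which is then minimizing. Conversely, a minimizing sequence is bounded, and its accumulation points are nearest points in $\mathcal P_R$. A bounded sequence with only one accumulation point converges. $\square$

**Remark 3.2.** The arrays whose slices both have rank at least $R$ form an open set. Intersecting (i) with this set gives the version of [18], in which $R_1$ and $R_2$ are nonsingular.

**Remark 3.3.** The uniqueness in (ii), which is assumed in [18], holds for almost every $\underline Z$ by a standard argument; see [6]. The distance $d$ to $\mathcal P_R$ is Lipschitz, and hence differentiable almost everywhere by Rademacher's theorem. If $\underline X$ is optimal for $\underline Z$, the nonnegative function $\underline W\mapsto\|\underline W-\underline X\|^2-d(\underline W)^2$ vanishes at $\underline Z$. At a point of differentiability, this forces $\underline X=\underline Z-\frac12\nabla(d^2)(\underline Z)$.

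A small example shows how the elimination produces diverging components. Let $I=J=R=2$, $t_{11}=(1,0)$, $t_{12}=(0,1)$, and $t_{22}=(1,\varepsilon)$. For $\varepsilon\neq0$ we have $t_{12}=(t_{22}-t_{11})/\varepsilon$, and Lemma 2.2 writes the array as

$$e_1\otimes(e_1-\varepsilon^{-1}e_2)\otimes t_{11}+(e_2+\varepsilon^{-1}e_1)\otimes e_2\otimes t_{22},$$

where $e_i$ is the $i$th unit vector. As $\varepsilon\to0$ both components diverge, while the triangular slices converge.

## 4. Two forms of a GSD solution

From now on, $\underline X$ is any array with a GSD $X_k=Q_aR_kQ_b^T$, for instance an optimal solution. We write $r_{ij}\in\mathbb R^2$ for the entries of the pair $R_1,R_2$.

### 4.1. The CP+GSD form

Call an index $i$ *isolated* if $r_{ii}$ and $r_{jj}$ are independent for every $j\ne i$. If $R_1$ is nonsingular, the eigenvalues of $R_2R_1^{-1}$ are the ratios $(R_2)_{ii}/(R_1)_{ii}$. The isolated indices then correspond exactly to the simple eigenvalues. The next result replaces the construction in [18, section 6.3] and allows singular $R_1,R_2$.

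**Proposition 4.1.** *If $q$ indices are isolated, then $\underline X$ is the sum of $q$ CP components, one for each isolated index, and a GSD of size $R-q$.*

*Proof.* Lemma 2.2, applied to $R_1,R_2$, gives

$$X_k=AT_k'B^T,\qquad A=Q_aU,\quad B=Q_bV^T. \tag{4.1}$$

For isolated $i$, row $i$ and column $i$ of $T'_k$ vanish off the diagonal. Hence $\underline X$ is the sum of the $q$ terms $a_i\otimes b_i\otimes r_{ii}$ and the array obtained from (4.1) by deleting the isolated indices. The middle factors of that array are still upper triangular, so Lemma 2.1 gives it a GSD of size $R-q$. $\square$

### 4.2. The CP+Jordan form

This form is a substitution, which we take from [18, section 6.1]. Suppose $R_1$ is nonsingular. The matrix $M=R_2R_1^{-1}$ is triangular, so its eigenvalues are real. Write $M=P\Lambda P^{-1}$, with $P$ real and $\Lambda$ in Jordan form. Let $\Lambda$ have $p$ blocks of size 1 and $r$ larger blocks.

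**Proposition 4.2.** *Let $R_1$ be nonsingular, and set $K=Q_aP$ and $L^T=P^{-1}R_1Q_b^T$. Then $K$ and $L$ have full column rank, and their columns $k_i,l_i$ satisfy*

$$\underline X=\sum_{i=1}^Rk_i\otimes l_i\otimes(1,\Lambda_{ii})+\sum_{i:\ \Lambda_{i,i+1}=1}k_i\otimes l_{i+1}\otimes(0,1). \tag{4.2}$$

*Proof.* The matrices $P$ and $R_1$ are nonsingular, $X_1=KL^T$, and $X_2=K\Lambda L^T$. $\square$

The blocks of size 1 contribute $p$ CP components, and the larger blocks form the sparse Tucker3 part. The second sum has $R-p-r$ terms. So (4.2) is a Tucker3 decomposition whose $R\times R\times(p+r+1)$ core has $2R-p-r$ nonzero entries.

## 5. Limits of the CP components

It remains to justify the word "nondiverging" for the CP parts. We keep the notation of section 4.2. For an eigenvalue $\mu$ of $M$, let $\underline X^\mu$ be the sum of the terms of (4.2) that come from Jordan blocks with eigenvalue $\mu$.

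The link between Jordan blocks and diverging components is due to Stegeman [15, 16]; see also Evert and De Lathauwer [5]. We derive it from the contour integral for a spectral projection [12].

**Proposition 5.1.** *Let $R_1$ be nonsingular, and let $\underline Y^{(n)}\in\mathcal S_R$ converge to $\underline X$, with CP components $\underline G_1^{(n)},\dots,\underline G_R^{(n)}$. After renumbering the components for each $n$, there is a partition of $\{1,\dots,R\}$ into sets $D_\mu$, with $|D_\mu|$ the algebraic multiplicity of $\mu$, such that:*

*(i) $\sum_{h\in D_\mu}\underline G_h^{(n)}\to\underline X^\mu$, and $\underline X^\mu$ depends only on $\underline X$ and $\mu$. For simple $\mu$, this limit is also the corresponding CP component in Proposition 4.1.*

*(ii) If $\mu$ has a Jordan block of size at least 2, then $\max_{h\in D_\mu}\|\underline G_h^{(n)}\|\to\infty$. If this is the only block of $\mu$, then $\|\underline G_h^{(n)}\|\to\infty$ for every $h\in D_\mu$.*

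*Proof.* Take disjoint closed discs centered at the distinct eigenvalues of $M$, and let $\Gamma$ bound the one at $\mu$. For $\underline Y$ near $\underline X$, the matrices $W_k=Q_a^TY_kQ_b$ are near $R_k$. So $W_1$ is nonsingular, and

$$\Phi_k(\underline Y)=\frac1{2\pi \mathrm i}\oint_\Gamma Y_1Q_b\,(zW_1-W_2)^{-1}Q_a^TY_k\,dz \tag{5.1}$$

is defined and continuous in $\underline Y$.

Suppose that $Y_k=AT_kB^T$ with $T_k$ upper triangular of order $R$. The three factors of $W_1=(Q_a^TA)\,T_1\,(B^TQ_b)$ are nonsingular, and the integrand reduces to
$$A\,(zI_R-T_2T_1^{-1})^{-1}\,T_kB^T.$$
Let $D$ be the set of $h$ for which $(T_2)_{hh}/(T_1)_{hh}$ lies inside $\Gamma$. Suppose also that $t_{ij}=0$ whenever exactly one of $i,j$ is in $D$. Then $T_2T_1^{-1}$ splits into a block on $D$ with eigenvalues inside $\Gamma$ and a block with eigenvalues outside. The normalized integrals of their resolvents are the identity and zero, respectively. Hence

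$$\Phi_k(\underline Y)=AE_DT_kB^T,\qquad E_D=\sum_{h\in D}e_he_h^T. \tag{5.2}$$

In words, $\Phi$ keeps the terms indexed by $D$.

Applied to (4.2), this gives $\Phi(\underline X)=\underline X^\mu$, whatever the choice of $P$. Another GSD of $\underline X$ only replaces $Q_a,Q_b$ by other bases of the column and row spaces of $X_1$, which leaves (5.1) unchanged. Applied to (4.1) with $\mu$ simple, (5.2) shows that $\underline X^\mu$ is the CP component found there.

Finally, apply (5.2) to the CP decomposition (1.2) of $\underline Y^{(n)}$ for large $n$. We drop the superscript and write $\hat A=Q_a^TA$. Then
$$N:=W_2W_1^{-1}=\hat A\,C_2C_1^{-1}\hat A^{-1}\to M.$$
The eigenvalues of $N$ are $\lambda_h=(C_2)_{hh}/(C_1)_{hh}$. By continuity of eigenvalues, we can number the components so that $\lambda_h\to\Lambda_{hh}$. With $D_\mu=\{h:\Lambda_{hh}=\mu\}$, we obtain
$$\sum_{h\in D_\mu}\underline G_h=\Phi(\underline Y)\to\Phi(\underline X)=\underline X^\mu,$$
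which proves (i).

For (ii), let $F_h$ be the first slice of $\underline G_h$. Its second slice is $\lambda_hF_h$. By (i),
$$\sum_{h\in D_\mu}(\lambda_h-\mu)F_h\ \to\ X_2^\mu-\mu X_1^\mu=KE_{D_\mu}(\Lambda-\mu I_R)L^T\neq0 .$$
All coefficients on the left tend to zero, so $\max_{h\in D_\mu}\|F_h\|\to\infty$.

Now let $\mu$ have a single block, in positions $s,\dots,t$ with $s<t$. For $h\in D_\mu$, the matrix
$$\Pi=Q_a^TF_hQ_bW_1^{-1}=\hat Ae_he_h^T\hat A^{-1}$$
has trace 1 and satisfies $N\Pi=\Pi N=\lambda_h\Pi$. If $F_h$ had a bounded subsequence, $\Pi$ would have an accumulation point $\Pi_0$ of trace 1 with $M\Pi_0=\Pi_0M=\mu\Pi_0$. The right and left eigenspaces of $\Lambda$ for $\mu$ are spanned by $e_s$ and $e_t^T$. So $P^{-1}\Pi_0P$ would be a multiple of $e_se_t^T$, which has trace 0. This is a contradiction. $\square$

Suppose that distinct Jordan blocks have distinct eigenvalues, as in all solutions tabulated in [18]. Then $q=p$, and the two forms of section 4 have the same CP part. Exactly $p$ components converge, and their limits make up this part. The other components form $r$ diverging groups, and the sum of each group converges to one block of the Tucker3 part. All these limits are determined by $\underline X$.

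## 6. Discussion

The closure theorem rests on three facts: a CP decomposition can be rewritten as a GSD, a limit of GSDs is a GSD, and a GSD with pairwise independent diagonal entries can be rewritten as a CP decomposition. The first two hold for any number of slices; compare [19, Lemma 2.1]. The restriction to two slices enters only in (2.1), where two independent vectors must span the space of entries.

The proof is short because it never decides which arrays are interior, boundary, or exterior points of $\mathcal S_R$. That classification is additional information provided by [15, 17], and we do not reprove it. Nor do we treat the Jacobi algorithm of [18], the exact rank of the limit array, or the question of how often diverging components occur.

## References

[1] J. D. Carroll and J. J. Chang, *Analysis of individual differences in multidimensional scaling via an n-way generalization of Eckart-Young decomposition*, Psychometrika, 35 (1970), pp. 283–319.

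[2] L. De Lathauwer, B. De Moor, and J. Vandewalle, *Computation of the canonical decomposition by means of a simultaneous generalized Schur decomposition*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 295–327.

[3] V. De Silva and L.-H. Lim, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1084–1127.

[4] F. De Terán and F. M. Dopico, *Generic real Jordan canonical forms*, arXiv:2601.15033, 2026.

[5] E. Evert and L. De Lathauwer, *Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor*, arXiv:2112.08283, 2021.

[6] S. Friedland and M. Stawiska, *Best approximation on semi-algebraic sets and k-border rank approximation of symmetric tensors*, arXiv:1311.1561, 2013.

[7] R. A. Harshman, *Foundations of the Parafac procedure: Models and conditions for an "explanatory" multimodal factor analysis*, UCLA Working Papers in Phonetics, 16 (1970), pp. 1–84.

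[8] F. L. Hitchcock, *The expression of a tensor or a polyadic as a sum of products*, J. Math. Phys., 6 (1927), pp. 164–189.

[9] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, Cambridge, 1985.

[10] J. Ja' Ja', *Optimal evaluation of pairs of bilinear forms*, SIAM J. Comput., 8 (1979), pp. 443–462.

[11] B. Kågström and P. Poromaa, *LAPACK-style algorithms and software for solving the generalized Sylvester equation and estimating the separation between regular matrix pairs*, ACM Trans. Math. Software, 22 (1996), pp. 78–103.

[12] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[13] W. P. Krijnen, T. K. Dijkstra, and A. Stegeman, *On the non-existence of optimal solutions and the occurrence of "degeneracy" in the Candecomp/Parafac model*, Psychometrika, 73 (2008), pp. 431–439.

[14] C. B. Moler and G. W. Stewart, *An algorithm for generalized matrix eigenvalue problems*, SIAM J. Numer. Anal., 10 (1973), pp. 241–256.

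[15] A. Stegeman, *Degeneracy in Candecomp/Parafac explained for $p\times p\times2$ arrays of rank $p+1$ or higher*, Psychometrika, 71 (2006), pp. 483–501.

[16] A. Stegeman, *Low-rank approximation of generic $p\times q\times2$ arrays and diverging components in the Candecomp/Parafac model*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 988–1007.

[17] A. Stegeman, *The Generalized Schur Decomposition and the rank-$R$ set of real $I\times J\times2$ arrays*, arXiv:1011.3432, 2010.

[18] A. Stegeman and L. De Lathauwer, *A method to avoid diverging components in the Candecomp/Parafac model for generic $I\times J\times2$ arrays*, SIAM J. Matrix Anal. Appl., 30 (2009), pp. 1614–1638.

[19] A. Stegeman and L. De Lathauwer, *Are diverging CP components always nearly proportional?*, arXiv:1110.1988, 2011.
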